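\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\G}{{\cal G}}

\begin{document}

\title{Logarithmic CREW Lower Bounds for Sampling Growth Models\\
on Expanders and Other Fixed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Machta and Greenlaw showed that {\em Eden growth}, {\em ballistic
deposition}, {\em restricted solid-on-solid growth\/} and {\em invasion
percolation\/} on a graph with $N$ sites can be simulated in $O(\log^2N)$ time
on a CREW P-RAM, and they raised the question of lower bounds. We prove that
each model needs $\Omega(\log N)$ time on suitable fixed graphs. The bounds are
unconditional. They allow any number of processors, any precomputation, random
numbers of polynomial range, and total variation error close to one. For the
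first three models, at suitable cluster sizes, they hold on {\em every\/}
bounded-degree expander. There, for $O(N\log N)$ particles, an exact algorithm
matches them, so the parallel time is $\Theta(\log N)$. The lower bound also
holds for Eden growth on certain subgraphs of the cubic lattice, and for
invasion percolation, with or without trapping, on explicit graphs of unbounded
degree. Full lattices and machines with concurrent writes are not covered.
\end{abstract}

\section{Introduction}
\label{se-intro}

A growth model builds its pattern one particle at a time, and one may ask how
much of this history a simulation has to retrace. Machta and
Greenlaw~\cite{MG} found that the answer is often very little. They defined
Eden growth, ballistic deposition, restricted solid-on-solid (RSOS) growth and
invasion percolation on general graphs, and simulated each in $O(\log^2N)$ time
on a concurrent read, exclusive write parallel random access machine (CREW
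P-RAM). They ended by suggesting that self-similar or self-affine clusters need
at least logarithmic time, and by posing the general problem of lower bounds
for sampling. Parallel sampling time was later proposed as a measure of the
depth of a physical system~\cite{Ma}. Algorithms bound this quantity only from
above.

The obstacle to a lower bound is that a sampler has no input. It may know the
graph in advance, and it may reach the right distribution by a route unrelated
to the growth rule. Such shortcuts exist. Computing the parity of $N$ given bits
takes logarithmic time~\cite{CDR}, yet random bits can be produced together
with their parity in constant time~\cite{Vi12}.

Here we show that no shortcut takes any of the four models below logarithmic
time on general graphs. On every bounded-degree expander, $\Omega(\log N)$
steps are needed for an Eden cluster that fills half the graph, for a ballistic
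deposit of at least $N\log N$ and at most polynomially many particles, and for
an RSOS surface whose mean height is a small multiple of $\log N$. With
$O(N\log N)$ particles, $O(\log N)$ expected steps also suffice. We prove the
same lower bound for Eden growth on specially built subgraphs of
$\mathbb{Z}^3$, and for invasion percolation on specially built graphs of
unbounded degree. We know of no earlier lower bound that grows with $N$ for
sampling these patterns on a fixed graph. We do not decide the suggestion
of~\cite{MG} for full lattices.

Our work belongs to the study of the complexity of distributions~\cite{Vi12}.
By an argument of Nisan~\cite{Ni}, each output of a CREW computation of length
$T$ can be found by adaptively inspecting $2^{O(T)}$ of its random numbers. We
therefore need {\em polynomial\/} lower bounds on the number of inspections.
Such bounds are known for good error-correcting codes~\cite{LV,BIL}, but their
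proofs use the large distance between codewords, whereas two clusters can
differ in a single particle. For prefix sums~\cite{Vi23}, Hamming
slices~\cite{FLRS} and permutations~\cite{AGMRS}, the published adaptive bounds
are at most polylogarithmic, which gives at best $\Omega(\log\log N)$ time. The
polynomial bounds of~\cite{AGMRS,BKMO} are for non-adaptive inspection.

Our main new tool concerns {\em droplets}, by which we mean fully occupied
balls of logarithmic radius. We show that a fast sampler on an expander can
place droplets only within a region determined by a few of its random numbers.
In real growth a local fluctuation can seed a droplet almost anywhere. The proof
uses a conditioning lemma of Alekseev et al.~\cite{AGMRS}. It also uses
expansion to disperse the outputs that inspect a given number, an idea that
Panigrahy, Talwar and Wieder~\cite{PTW} applied to data structures.

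Section~\ref{se-parallel} sets up the machine model and its relation to
decision trees. Section~\ref{se-growth} recalls the growth models and some
facts about expanders. The lower bounds are stated and proved in
Section~\ref{se-lower}, the matching algorithm is given in
Section~\ref{se-upper}, and Section~\ref{se-discussion} describes what remains
open.

\section{Parallel computation}
\label{se-parallel}

\subsection{Samplers}

A {\em sampler\/} is a probabilistic CREW P-RAM as in~\cite{MG}. A call
RANDOM$(m)$ returns a uniform element of $\{1,\ldots,m\}$, where $m\le M$ and
$M$ is bounded by a fixed polynomial in $N$. In no run may two processors write
to the same cell at the same step. Otherwise the sampler is unrestricted. It may
have any finite number of processors, unbounded words, arbitrary local
computation in one step, and programs and tables that depend on the graph.

The sampler either reports failure or outputs an array holding the occupancy or
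the height of each site. A list of distinct sites can be turned into an
occupancy array in constant time. Thus our bounds also apply to algorithms
that, like those of~\cite{MG}, output a cluster order whenever they do not
fail.

A family of distributions of patterns, on graphs with $N$ sites, is {\em
hard\/} if there is a $c>0$ such that, for all large $N$, the output of every
sampler that stops within $c\log N$ steps is at total variation distance at
least $1-N^{-c}$ from the target. Truncating a longer computation shows that a
sampler with error $\delta$ then stops within $c\log N$ steps with probability
at most $\delta+N^{-c}$. Its expected time is therefore $\Omega(\log N)$ for
every fixed $\delta<1$.

\subsection{Decision trees}

Attach an independent uniform {\em source\/} to each choice of processor, step
and range $m$. A {\em setting\/} of all the sources determines the run. A {\em
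decision tree of depth\/} $k$ reads at most $k$ sources, each chosen in the
light of the earlier values, and outputs $0$ or $1$.

We use the following theorem of Cook, Dwork and Reischuk~\cite{CDR}. If a
Boolean function of $j$ bits has an input at which changing any one bit changes
the value, then a CREW P-RAM needs $\Omega(\log j)$ steps to compute it,
whatever the number and power of its processors. The next lemma is
Nisan's~\cite{Ni}. We repeat the proof because our sources are not bits.

\begin{lemma}
\label{le-tree}
After $T\ge1$ steps of a sampler, any yes-or-no property $f$ of one output cell
is computed by a decision tree of depth $2^{O(T)}$.
\end{lemma}

\begin{proof}
Call a set of sources {\em sensitive\/} at a setting $z$ if some change
confined to that set changes $f$. Given $j$ disjoint sensitive sets, let $j$
input bits say which of the corresponding changes to make. The sampler can be
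run on the changed setting by replacing each call to RANDOM with a read of at
most one input bit. Hence $j\le b$, for some $b=2^{O(T)}$.

A minimal sensitive set has at most $b$ elements, since each of them is
sensitive by itself at the changed setting. The union of a maximal disjoint
family of minimal sensitive sets thus has at most $b^2$ elements, and the
values of $z$ on it force $f(z)$. Call these values a certificate.

Now repeatedly read all the sources of some certificate for $f=1$ that is
consistent with the values seen so far, stopping when $f$ is determined.
Certificates for opposite answers conflict, so each round reads a new source of
every consistent certificate for $f=0$. Thus $b^2$ rounds suffice, and the depth
is at most $b^4$.
\end{proof}

This is the only property of samplers that we use. Our lower bounds therefore
hold also for the depth of the probabilistic circuits of fan-in two considered
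in~\cite{MG}, with heights written in binary.

\subsection{Lightly loaded sources}

A {\em forest\/} is a finite family $(f_v)$ of decision trees. A {\em
restriction\/} $\rho$ fixes some sources and leaves the others free. For a free
source $x$, let $\delta_x(v)$ be the probability, given $\rho$, that $f_v$
reads $x$. For a probability distribution $\pi$ on the trees, the {\em load\/}
of $x$ is $\sum_v\pi(v)\delta_x(v)$. We write $\pi(f)=\sum_v\pi(v)f_v$.

The first lemma below is a form of Lemma~13 of~\cite{AGMRS}. The second is a
simple relative of the concentration bounds in~\cite{BIL,AGMRS}.

\begin{lemma}
\label{le-light}
For any forest of depth at most $k$ and any $\pi$, there is a deterministic
adaptive procedure that reads at most $2k^{10}$ sources and, with probability
at least $1-2^{-k}$, ends at a restriction under which all loads are at most
$k^{-8}$. It has at most $M^{2k^{10}}$ outcomes.
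\end{lemma}

\begin{proof}
While some free source has load above $k^{-8}$, read the first such source. The
sum of the loads lies in $[0,k]$, and reading a source lowers it in expectation
by the load of that source. From any restriction, the expected number of
further reads is thus at most $k^9$. Each block of $2k^9$ reads therefore
finishes the task with probability at least $1/2$. Stop after $k$ blocks.
\end{proof}

We call the successful outcomes {\em light\/} restrictions.

\begin{lemma}
\label{le-conc}
Let $k\ge5$. Suppose a forest has depth at most $k$ and, under $\rho$ and
$\pi$, all loads are at most $k^{-3}$. Then, given $\rho$, the value $\pi(f)$
is within $k^{-1/4}$ of its mean except with probability $4e^{-\sqrt k/5}$.
\end{lemma}

\begin{proof}
Let $\mu$ be the mean. Draw $k$ trees independently from $\pi$ and evaluate
them in turn. Before any draw, at most $k^2$ free sources have been read. Given
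the past, the setting is distributed as a fresh setting that has been
overwritten on those sources. The next tree is affected by the overwriting only
if, on the fresh setting, it reads one of them. This has probability at most
$k^2k^{-3}$. So the tree outputs $1$ with conditional probability within $1/k$
of $\mu$.

Put $\alpha=k^{-1/4}/3\ge1/k$. By Hoeffding's inequality, the average of the
$k$ outputs is within $2\alpha$ of $\mu$ except with probability
$2e^{-2\alpha^2k}$. Conditioning instead on the whole setting shows that the
same average is within $\alpha$ of $\pi(f)$ except with probability
$2e^{-2\alpha^2k}$.
\end{proof}

\section{Growth models and expanders}
\label{se-growth}

\subsection{The models}

We follow~\cite{MG}. The {\em perimeter\/} of a set consists of its neighbors
outside the set. {\em Eden growth\/} starts from a nonempty connected cluster
and repeatedly adds a uniformly chosen perimeter site. {\em Invasion
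percolation\/} gives the sites independent uniform weights in $[0,1]$ and
always adds the perimeter site of least weight. With {\em trapping}, the added
site must be joined to a designated sink by a path avoiding the cluster. For
these models $K$ is the final size, including the initial cluster.

The other two models place a column on each site, initially of height zero, and
run for $K$ steps. A step of {\em ballistic deposition\/} chooses a uniform
site $v$ and replaces its height $h(v)$ by the maximum of $h(v)+1$ and the
heights of its neighbors. An {\em RSOS\/} step adds one to a column chosen
uniformly from those that are no higher than any neighbor. Adjacent RSOS heights
then differ by at most one. We impose no ceiling on the heights.

Eden growth has an equivalent {\em waiting time\/} form~\cite{MG}. Each site
receives an independent exponential time of mean one. It joins the cluster at
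the minimum, over paths from the initial cluster, of the sum of the times along
the path, the starting site being omitted. We will often use the Chernoff bound
\begin{equation}
\label{eq:gamma}
\Pr[\mbox{a sum of $j$ such times exceeds $t$}]\le 2^je^{-t/2}.
\end{equation}

\subsection{Expanders}

Fix $\Delta\ge3$ and $0<\beta\le1$. An {\em expander\/} is a graph of maximum
degree at most $\Delta$ in which every set $A$ containing at most half the
sites has at least $\beta|A|$ perimeter sites. The ball $B(v,r)$ of radius $r$
about $v$ has at most $\Delta^{r+1}$ sites.

Let $P$ be the walk that crosses each incident bond with probability
$1/(2\Delta)$ and otherwise stays in place. The matrix $P$ is symmetric and
positive semidefinite. By Cheeger's inequality~\cite[Chapter~13]{LP}, its
second eigenvalue is at most $\lambda=1-\beta^2/(8\Delta^2)$. Writing
$\av{\cdot}$ for the average over sites, we have for every function $g$
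\begin{equation}
\label{eq:mix}
\av{(P^rg)^2}-\av{g}^2=\av{(P^rg-\av{g})^2}\le\lambda^{2r}\av{g^2}.
\end{equation}

Constants in exponents such as $O(\gamma)$ and $O(\epsilon)$ depend only on
$\Delta$ and $\beta$. Graphs are always assumed to be sufficiently large.

\begin{lemma}
\label{le-paths}
Fix $\gamma>0$ and let $\ell=\lceil\gamma\ln N/\ln(1+\beta)\rceil$. In an
expander with $N$ sites, suppose $|A|\ge N^{1-\gamma}$ and $|U|\ge3N/4$. Then
there are at least $N^{1-O(\gamma)}$ sites $a\in A$ with disjoint balls
$B(a,2\ell)$, each within distance $\ell$ of some site $u(a)\in U$.
\end{lemma}

\begin{proof}
Let $A'$ consist of the sites of $A$ farther than $\ell$ from $U$. The
$\ell$-neighborhood of $A'$ misses $U$, so expansion gives
$|A'|(1+\beta)^\ell\le N/4$. Hence $|A'|\le|A|/4$. From $A\setminus A'$ we can
greedily pick $|A|/(2\Delta^{4\ell+1})$ sites at mutual distances greater than
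$4\ell$.
\end{proof}

\section{Lower bounds for growth models}
\label{se-lower}

\begin{theorem}
\label{th-exp}
For all $\Delta$ and $\beta$ and every sufficiently small fixed $\epsilon>0$,
the following distributions are hard on every family of expanders.
\begin{enumerate}
\item[(a)] The Eden cluster of size $K$, where $N^{1-\epsilon}\le K\le N/2$,
grown from any initial cluster of at most $\sqrt N$ sites.
\item[(b)] The ballistic deposition heights after $K$ steps, where
$K\ge\epsilon N\ln N$ and $K$ is bounded by a polynomial in $N$.
\item[(c)] The RSOS heights after $K=N\lfloor\epsilon\ln N\rfloor$ steps.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th-cubic}
There are connected induced subgraphs of $\mathbb{Z}^3$ and sizes $K$ for which
the Eden cluster grown from a line segment is hard.
\end{theorem}

\begin{theorem}
\label{th-inv}
There are explicit graphs, of unbounded degree, and sizes $K$ for which the
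invasion percolation cluster grown from one site is hard, with or without
trapping.
\end{theorem}

The proofs follow two strategies.
\begin{description}
\item[Droplets] We show that the model puts droplets where a fast sampler
cannot. This proves Theorems~\ref{th-exp} and~\ref{th-cubic}.
\item[Planting] We force two rare events in the sampler and show that their
effects add, whereas in the model they saturate. This proves
Theorem~\ref{th-inv}.
\end{description}

\subsection{Bounds based on droplets}

Let $H$ be an expander with $n$ sites and fix a radius $r$. A set $F$ has a
{\em droplet in\/} $U$ if $B(u,r)\subseteq F$ for some $u\in U$. Call $U$ {\em
large\/} if $|U|\ge3n/4$.

\begin{lemma}
\label{le-drop}
Let $k\ge2000$ and $\lambda^r\le k^{-4}$. Let $(f_v)$ be a forest of depth at
most $k$ indexed by the sites of $H$, and put $F=\{v:f_v=1\}$. There is a
family ${\cal U}$ of at most $M^{2k^{10}}$ large sets such that
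\[
\Pr[\,|F|\le n/2\mbox{ and $F$ has a droplet in every }U\in{\cal U}\,]
\le9ne^{-\sqrt k/5}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le-light} with $\pi$ uniform, and fix a light restriction
$\rho$. Let $\pi_u=P^r(u,\cdot)$, which is supported on $B(u,r)$. The load of
$x$ under $\pi_u$ is $(P^r\delta_x)(u)$. We have $\av{\delta_x}\le k^{-8}$,
$\delta_x\le1$ and $\sum_x\av{\delta_x}\le k$. Hence~(\ref{eq:mix}) gives
\[
\Big\langle\sum_x(P^r\delta_x)^2\Big\rangle
\le\sum_x\big(\av{\delta_x}^2+k^{-8}\av{\delta_x^2}\big)\le2k^{-7}.
\]
So for all but a fraction $2/k$ of the sites $u$, every load under $\pi_u$ is
at most $k^{-3}$. Next let $g(v)=\Pr[f_v=1\mid\rho]$. By~(\ref{eq:mix}), all
but a fraction $k^{-6}$ of the sites satisfy $(P^rg)(u)\le\av{g}+1/k$. The
sites with both properties form a large set $U_\rho$. Let ${\cal U}$ consist of
these sets, one for each light $\rho$.

Given $\rho$, apply Lemma~\ref{le-conc} to the uniform distribution and to each
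$\pi_u$ with $u\in U_\rho$. Except with probability $4(n+1)e^{-\sqrt k/5}$,
\[
\pi_u(f)\le|F|/n+2k^{-1/4}+1/k<|F|/n+1/2\qquad\mbox{for all }u\in U_\rho .
\]
If $|F|\le n/2$, this excludes a droplet in $U_\rho$, since a droplet at $u$
makes $\pi_u(f)=1$. Finally, the restriction fails to be light with probability
at most $2^{-k}$.
\end{proof}

\begin{lemma}[Droplet criterion]
\label{le-crit}
Fix $\kappa>0$, and suppose $n\ge N^\kappa$ and $r\ge\kappa\ln n$. Let a
pattern determine polynomially many sets $F_w$ of sites of $H$, where each
statement $v\in F_w$ is a property of one output cell. Suppose the growth
process has an event $\G$ of probability at least $1-n^{-\kappa}$, and a random
index $w$, such that
\begin{enumerate}
\item[(i)] $|F_w|\le n/2$ on $\G$, and
\item[(ii)] for each fixed large $U$, the probability that $\G$ holds and $F_w$
has no droplet in $U$ is at most $e^{-\sqrt n}$.
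\end{enumerate}
Then the distribution of the pattern is hard.
\end{lemma}

\begin{proof}
Let $k=\lfloor n^b\rfloor$ with $b=\min\{1/25,\kappa\ln(1/\lambda)/4\}$, so
that $\lambda^r\le k^{-4}$. Consider a sampler that stops within $c\log N$
steps. For small $c$, Lemma~\ref{le-tree} gives a forest of depth at most $k$
for each set $F_w$, and Lemma~\ref{le-drop} then gives a family ${\cal U}_w$.

Say that an array passes if, for some $w$, the set $F_w$ has at most $n/2$
sites and has a droplet in every member of ${\cal U}_w$. The sampler's output
passes with probability at most $n^{O(1)}e^{-\sqrt k/5}$. The families together
contain $\exp(O(n^{2/5}\log n))$ sets. By (i), (ii) and a union bound over these
sets, the true pattern passes with probability at least $1-2n^{-\kappa}$.
\end{proof}

In the next three subsections $H$ is the graph on which growth takes place, so
$n=N$.

\subsubsection{Eden growth}

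We use a single set $F$, the cluster itself, so (i) holds. Put
\[
K_0=\lceil KN^{-\epsilon}\rceil,\qquad s=\frac{\epsilon\ln N}{2\Delta},\qquad
r=\Big\lfloor\frac{s}{8\ln(2\Delta)}\Big\rfloor .
\]
Condition on the cluster $A$ of size $K_0\ge N^{1-2\epsilon}$, and continue the
growth from $A$ with fresh waiting times on all sites. A cluster of size $j$
grows at rate at most $\Delta j$. The time to reach size $K$ therefore
dominates $\sum_{j=K_0}^{K-1}E_j/(\Delta j)$, where the $E_j$ are independent
exponentials. This sum has mean at least $2s-1$ and variance at most $1/K_0$.
So the event $\G$ that the time exceeds $s$ has probability at least
$1-N^{-1/2}$.

Fix a large $U$ and apply Lemma~\ref{le-paths} with $\gamma=2\epsilon$. Then
$r\le\ell$, and $s/\ell$ is bounded below by a positive constant independent of
$\epsilon$. For each selected site $a$, fix shortest paths from $a$ to $u(a)$
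and from $u(a)$ to every site of $B(u(a),r)$. Call $a$ {\em successful\/} if
each waiting time on the first path is at most $s/(2\ell)$ and each of the other
paths has total time at most $s/2$.

Both conditions are decreasing events in the waiting times, so they are
positively correlated by Harris's inequality. By~(\ref{eq:gamma}) and
$(2\Delta)^r\le e^{s/8}$, the success probability is at least
\[
\big(1-e^{-s/(2\ell)}\big)^\ell\big(1-\Delta^{r+1}2^re^{-s/4}\big)
\ge N^{-O(\epsilon)}.
\]
These events depend on disjoint balls, so they are independent. The probability
of no success is at most $\exp(-N^{1-O(\epsilon)})$, which is below
$e^{-\sqrt N}$ for small $\epsilon$. If $a$ is successful, all of $B(u(a),r)$ is
reached by time $s$, and on $\G$ it lies in $F$. This proves (ii) and
Theorem~\ref{th-exp}(a).

\subsubsection{Ballistic deposition}
\label{su-bd}

Let $s=\lfloor\epsilon\ln N\rfloor$, $J=6(\Delta+1)s$ and
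$r=\lfloor s/(8\ln(2\Delta))\rfloor$. We use the sets $F_w=\{v:h(v)>w\}$ for
$0\le w\le K+J$. Condition on the heights $h_0$ before the last $sN$ steps.

A {\em chain\/} is a subsequence of these steps in which successive chosen
sites are equal or adjacent. A given site ends a chain of length $J$ with
probability at most
\begin{equation}
\label{eq:chain}
\binom{sN}{J}\Big(\frac{\Delta+1}{N}\Big)^J
\le\Big(\frac{es(\Delta+1)}{J}\Big)^J\le2^{-J}.
\end{equation}
Let $\G$ be the event that at most $N/4$ sites do so. Its probability is at
least $1-4\cdot2^{-J}$. If the longest chain ending at $v$ has length $j$, then
\[
h(v)\le j+\max_{B(v,j)}h_0 .
\]
This follows by induction on the steps. When $v$ is chosen, its chain length
becomes one more than the greatest chain length in $B(v,1)$, and its height
becomes at most one more than the greatest height there.

Let $A$ consist of the $\lfloor N/(4\Delta^{J+1})\rfloor$ highest sites under
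$h_0$. Put $m=\min_Ah_0$ and $w=m+J$. A site of $F_w$ either ends a chain of
length $J$ or lies within distance $J$ of $A$. At most $N/4$ sites are of the
second kind, so (i) holds.

For (ii), apply Lemma~\ref{le-paths} with
$\gamma=7(\Delta+1)\epsilon\ln\Delta$. Again $r\le\ell$, and $s/\ell$ is
bounded below independently of $\epsilon$. For the moment, replace the last
$sN$ steps by independent rate one Poisson processes at the sites, run for time
$s$. A selected site $a$ is successful if the following happen in the three
thirds of this interval.
\begin{enumerate}
\item The sites after $a$ on a fixed shortest path to $u(a)$ are chosen in
order.
\item The site $u(a)$ is chosen at least $J+1$ times.
\item For each $v\in B(u(a),r)$, the sites after $u(a)$ on a fixed shortest
path to $v$ are chosen in order.
\end{enumerate}
The first stage lifts $u(a)$ to height at least $m$, the second lifts it above
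$w$, and the third lifts the whole ball above $w$. The time needed to choose $j$
prescribed sites in order is a sum of $j$ independent exponentials. So the
success probability is at least
\[
\big(1-e^{-s/(3\ell)}\big)^\ell\big(1-e^{-s/(3J+3)}\big)^{J+1}
\big(1-\Delta^{r+1}2^re^{-s/6}\big)\ge N^{-O(\epsilon)},
\]
independently for different $a$. The original steps are recovered by
conditioning on exactly $sN$ arrivals, an event of probability at least $1/N$.
The probability of no success is thus at most $N\exp(-N^{1-O(\epsilon)})$. This
proves (ii) and Theorem~\ref{th-exp}(b).

\subsubsection{Restricted solid-on-solid growth}

Here the droplets are pits. Let $j=\lfloor\epsilon\ln N\rfloor$,
$r=\lfloor j/2\rfloor$ and $F=\{v:h(v)\le r\}$.

Suppose $|F|>N/2$, and let $D_i$ be the set of sites at distance at least $i$
from $F$. Expansion gives $(1+\beta)|D_{i+1}|\le|D_i|$ for $i\ge1$. Since
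adjacent heights differ by at most one, the total height is at most
$rN+\sum_{i\ge1}|D_i|\le(r+1/\beta)N$. This is less than $K=jN$, a
contradiction. So (i) always holds.

Let each allowed column grow at rate one. Column $v$ reaches height $i$ at time
\[
t(v,i)=E_{v,i}+\max_{v'\in B(v,1)}t(v',i-1),\qquad t(v,0)=0,
\]
where the $E_{v,i}$ are independent exponentials. This is a maximum of at most
$(\Delta+1)^i$ sums of $i$ terms, so~(\ref{eq:gamma}) gives
\begin{equation}
\label{eq:rsos}
\Pr[t(v,i)>t]\le(2\Delta+2)^ie^{-t/2}.
\end{equation}
Put $s=(4\ln(2\Delta+2)+2)j$, and let $\G$ be the event that at least half the
columns reach height $2j$ by time $s$. By~(\ref{eq:rsos}) and Markov's
inequality, its probability is at least $1-2e^{-j}$.

On $\G$, step $K$ occurs by time $s$. A column $u$ with $E_{u,1}>s$ then still
has height zero, which forces $B(u,r)\subseteq F$. A fixed large set contains no
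such column with probability at most
$\exp(-\frac34Ne^{-s})\le\exp(-N^{1-O(\epsilon)})$. This proves (ii) and
Theorem~\ref{th-exp}(c).

The statement $v\in F$ says that one space-time site is unoccupied at step $K$.
The bound therefore also covers the RSOS cluster order of~\cite{MG} for any
larger number of steps.

\subsubsection{Eden growth inside the cubic lattice}

To prove Theorem~\ref{th-cubic} we wire an expander into $\mathbb{Z}^3$. Let
$H$ have sites $1,\ldots,n$, and put $r=\lfloor\ln n/(8\ln\Delta)\rfloor-1$, so
that balls of radius $r$ have at most $n^{1/8}$ sites. Let $L=n^8$,
$L'=n^{12}$ and $Q=n^{10}$. The graph is induced by the following sets.
\begin{itemize}
\item The initial cluster $\{(x,-L'-1,0):2\le x\le2(n+Q)\}$.
\item For $1\le i\le n$, the {\em stem\/} $\{(2i,y,0):-L'\le y<0\}$, the {\em
transmitter\/} $\{(2i,0,z):0\le z\le2n^2\}$ and the {\em receiver\/}
$\{(2i,L,z):0\le z\le2n^2\}$.
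\item For each ordered pair $(i,j)$ with $j\in B(i,r)$, a {\em wire}. It lies
in its own plane $z\in\{2,4,\ldots,2n^2\}$ and runs in straight segments
through $(x,y)=(2i,1)$, $(2i,2)$, $(2j,2)$ and $(2j,L-1)$.
\item For $n<i\le n+Q$, the {\em clock path\/} $\{(2i,y,0):-L'\le y<L'\}$.
\end{itemize}
Wire $(i,j)$ is a path of $L+O(n)$ sites that joins transmitter $i$ to receiver
$j$ and touches nothing else. There are $N=\Theta(n^{22})$ sites, of which
$O(n^{13})$ lie off the clock paths.

Choose $\zeta=\Theta(\sqrt{\log n})$ so that a standard normal variable is below
$-\zeta$ with probability $n^{-1/4}$. Put $t^*=L'+L-\zeta n^6$ and
$K=\lfloor Qt^*\rfloor$. Let $F$ be the set of $j$ for which $(2j,L,0)$ is in
the cluster, and let $X_i$ be the total waiting time on stem $i$. By the
Berry--Esseen theorem, for either sign,
\begin{equation}
\label{eq:tail}
\Pr[X_i\le L'-(\zeta\pm1)n^6]=n^{-1/4+o(1)}.
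\end{equation}

Let $\G$ be the event that all of the following hold.
\begin{enumerate}
\item Size $K$ is reached within $n^4$ of time $t^*$.
\item The total waiting time is within $n^5$ of $L$ on every wire, at most
$n^5$ on every transmitter and receiver, and at least $L'-n^7$ on every stem.
\item At most $n^{4/5}$ stems have $X_i\le L'-(\zeta-1)n^6$.
\end{enumerate}
At a time $t=t^*\pm n^4$, the number of occupied clock sites is a sum of $Q$
independent Poisson variables truncated at $2L'$. It has mean
$K\pm n^{14}+O(1)$ and variance $O(n^{22})$. Chebyshev's inequality therefore
handles the first condition, and also the second. Markov's inequality
and~(\ref{eq:tail}) handle the third. Together they give
$\Pr[\G]\ge1-n^{-1/21}$.

Assume $\G$. A fastest path to a receiver crosses a stem and an odd number of
wires, and three wires cannot be crossed by time $t^*+n^4$. So $j\in F$
requires $X_i\le L'-(\zeta-1)n^6$ for some $i\in B(j,r)$. Thus
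$|F|\le n^{4/5+1/8}\le n/2$, which is (i). Conversely, if
$X_i\le L'-(\zeta+1)n^6$, every receiver in $B(i,r)$ is filled by time
$X_i+L+3n^5<t^*-n^4$, so $B(i,r)\subseteq F$. The $X_i$ are independent, so a
fixed large set contains no such $i$ with probability at most
$\exp(-n^{3/4-o(1)})$. This is (ii), and Theorem~\ref{th-cubic} follows.

\subsection{A bound based on planting: invasion percolation}

Let $q$ be a large prime. Consider the $n=q^{122}$ {\em points\/} of
$\mathbb{F}_q^{122}$ and the set ${\cal L}$ of all affine lines. The graph has a
seed adjacent to every point. For each line it also has $q^2$ {\em satellites},
each adjacent to the $q$ points of that line. Thus $N=\Theta(n^2)$. We take
$K=\lfloor(1-1/e)q|{\cal L}|\rfloor$. For the model with trapping, add a sink
that is never invaded and is adjacent to every site. Nothing is then trapped,
so one proof covers both models.

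Two distinct random points of a random line $\Lambda$ form a uniform pair of
distinct points. So for $a\ge0$, with $\av{\cdot}$ now the average over points,
\begin{equation}
\label{eq:lines}
\mathbb{E}_\Lambda\Big(\sum_{i\in\Lambda}a(i)\Big)^2\le q\av{a^2}+q^2\av{a}^2 .
\end{equation}

\subsubsection{The true cluster}

A line is {\em empty\/} if none of its points is occupied. It is {\em regular\/}
if it is empty and has no occupied satellite, or if it is not empty and has
between $0.9q$ and $1.1q$ occupied satellites. Fix any family of
$\exp(O(q^{120}\log q))$ sets, each of at most $n/10$ points. We claim that
with probability $1-O(1/q)$ the cluster has the following properties.
\begin{enumerate}
\item[(P1)] At most $1.1n/q$ points are occupied.
\item[(P2)] For each set in the family, at least $0.7n/q$ occupied points lie
outside it.
\item[(P3)] At least a fraction $0.3$ of the lines are empty.
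\item[(P4)] At most a fraction $q^{-3}$ of the lines are irregular.
\end{enumerate}

Let $C(u)$ consist of the seed, the points of weight at most $u$, and their
satellite neighbors of weight at most $u$. Invasion exhausts $C(u)$ before
taking any other site. Let $u$ be either of $u_\pm=(1\pm0.01)/q$. By Chernoff's
bound, every line has $(1+o(1))uq^2$ satellites of weight at most $u$. Two
random lines meet with probability $O(q^2/n)$. So by Chebyshev's inequality, a
fraction $e^{-uq}+o(1)$ of the lines have no point of weight at most $u$. These
estimates hold with probability $1-O(1/q)$ and give $|C(u_-)|<K<|C(u_+)|$.

The cluster therefore lies between $C(u_-)$ and $C(u_+)$, which gives (P3).
Chernoff's bound gives (P1) and (P2), with failure probability
$\exp(-\Omega(q^{121}))$ for each set in the family.

For (P4), note that the points are invaded in order of weight. Consider any
occupied point other than the last. All its satellite neighbors of weight at
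most $u_-$ are occupied. Indeed, if the point has weight at most $u_-$ they
belong to $C(u_-)$, and otherwise they are invaded before the next point. Only
lines through the last point can thus be irregular, and they form a fraction
$q/n$ of all lines.

\subsubsection{Selecting a line}

Consider a sampler that stops within $c\log N$ steps. For small $c$,
Lemma~\ref{le-tree} gives each site a tree of depth at most $d=q^{1/10}$ for its
occupancy. Emptiness and irregularity of a line then have trees of depth at
most $k=q^{12}$. Apply Lemma~\ref{le-light} to the trees for points, for
emptiness and for irregularity, spreading weight $1/3$ uniformly over each
kind.

For a light restriction $\rho$, let $Y_\rho$ be the set of points that are
occupied with conditional probability above $20/q$. Let $m(i)$ be the
conditional probability that $i$ is occupied if $i\notin Y_\rho$, and zero
otherwise. In (P2), use the family of those $Y_\rho$ that have at most $n/10$
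points.

Given $\rho$, Lemma~\ref{le-conc} applies to four fractions: the occupied
points, the occupied points outside $Y_\rho$, the empty lines and the irregular
lines. So except with probability $O(e^{-q})$, the restriction is light and all
four are within $q^{-3}$ of their conditional means. Suppose that this happens
and that the output satisfies (P1)--(P4). Then (P1) and Markov's inequality give
$|Y_\rho|\le n/10$, and (P2)--(P4) give
\begin{equation}
\label{eq:plaus}
\av{m}\ge\frac1{2q},\qquad
\mathbb{E}_\Lambda\Pr[\Lambda\mbox{ empty}\mid\rho]\ge\frac14,\qquad
\mathbb{E}_\Lambda\Pr[\Lambda\mbox{ irregular}\mid\rho]\le2q^{-3}.
\end{equation}
We will show that no light $\rho$ satisfies~(\ref{eq:plaus}). The sampler then
meets (P1)--(P4) with probability $O(e^{-q})$, which proves
Theorem~\ref{th-inv}.

Assume~(\ref{eq:plaus}), and condition on $\rho$ from now on. For a free source
$x$ and a point $i\notin Y_\rho$, let $a_x(i)$ be the probability that the tree
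for $i$ reads $x$ and outputs $1$. Put $a_x=0$ on $Y_\rho$. Then $a_x\le20/q$,
$\av{a_x}\le3k^{-8}$ and $\sum_x\av{a_x}\le20d/q$. By~(\ref{eq:lines}),
\[
\mathbb{E}_\Lambda\sum_x\Big(\sum_{i\in\Lambda}a_x(i)\Big)^2=O(d/q),\qquad
{\rm Var}_\Lambda\Big(\sum_{i\in\Lambda}m(i)\Big)\le400/q .
\]
By these bounds and~(\ref{eq:plaus}), all but a fraction $o(1)$ of the lines
satisfy
\[
\mu:=\sum_{i\in\Lambda}m(i)\ge\frac13,\qquad
\max_x\sum_{i\in\Lambda}a_x(i)\le q^{-1/3},\qquad
\Pr[\Lambda\mbox{ irregular}]\le q^{-5/2}.
\]
At least an eighth of the lines have $\Pr[\Lambda\mbox{ empty}]\ge1/8$. Fix a
line $\Lambda$ with all four properties.

\subsubsection{Planting two points}

A {\em plant\/} is a point $i\in\Lambda\setminus Y_\rho$ together with a leaf of
its tree that outputs $1$ and is consistent with $\rho$. It prescribes the
values of at most $d$ free sources. Choose two plants $\sigma$ and $\sigma'$
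independently, each with probability equal to that of its leaf divided by $\mu$.
A given source belongs to a random plant with probability at most
$\eta=3q^{-1/3}$. Since $d\eta=o(1)$, the two plants use disjoint sources with
probability $1-o(1)$.

Let $Z_0$ be an independent setting. Overwrite it by $\sigma$ to get $Z_1$, by
$\sigma'$ to get $Z_2$, and by $\sigma$ and then $\sigma'$ to get $Z_3$.
Overwriting by a fixed plant has the same law as conditioning on its leaf, and
any setting agrees with at most $q$ plants. So for every setting $z$,
\[
\Pr[Z_1=z]=\Pr[Z_2=z]\le3q\Pr[Z_0=z],
\]
\[
\Pr[Z_3=z\mbox{ and the plants are disjoint}]\le9q^2\Pr[Z_0=z].
\]
Thus $\Lambda$ is regular in all four settings with probability $1-o(1)$. By
construction it is not empty in $Z_1$ or $Z_2$.

Let $W_j$ be the set of satellites of $\Lambda$ occupied in $Z_j$. Call a member
of $W_1$ {\em undisturbed\/} if its tree reads no source of $\sigma'$ on either
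$Z_0$ or $Z_1$. Given $Z_0$ and $\sigma$, each member is disturbed with
probability at most $2d\eta$. By Markov's inequality, at least nine tenths of
$W_1$ is undisturbed with probability $1-o(1)$. The same holds for $W_2$ with
the plants exchanged.

With probability at least $1/8-o(1)$, all these events hold and $\Lambda$ is
empty in $Z_0$, so that $W_0=\emptyset$. An undisturbed member of $W_1$ has the
same value in $Z_3$ as in $Z_1$, and the same value in $Z_2$ as in $Z_0$. It
therefore lies in $W_3\setminus W_2$. An undisturbed member of $W_2$ lies in
$W_3$. Hence
\[
|W_3|\ge0.9\,(|W_1|+|W_2|)\ge1.62\,q ,
\]
which contradicts regularity in $Z_3$. This completes the proof of
Theorem~\ref{th-inv}.

\section{A matching algorithm on expanders}
\label{se-upper}

\begin{theorem}
\label{th-upper}
The distributions in Theorem~\ref{th-exp}, with $K=O(N\log N)$ in part~(b), can
be sampled exactly in expected time $O(\log N)$ on a CREW P-RAM with
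$O(N\log N)$ processors, ordinary instructions and no tables. Their optimal
expected sampling time is therefore $\Theta(\log N)$.
\end{theorem}

We use the random list method of~\cite{MG}, in which growth is attempted at
uniformly chosen sites and forbidden attempts are ignored. Instead of finding
minimum weight paths, we resolve each attempt as soon as its neighborhood is
known, as in the parallel simulation of asynchronous dynamics~\cite{Lu}.

\begin{tabbing}
{\bf Parallel Growth Algorithm for Expanders}\\
\hspace*{.25in} \= {\bf beg}\={\bf in}\\
\>\>1. \=Draw a list of $N\lceil\log N\rceil$ uniform sites $v_1,v_2,\ldots$\\
\>\>2. \>For each entry $i$ and each site of $B(v_i,1)$, find the latest earlier\\
\>\>\>entry at that site, if any. These entries are the predecessors of $i$.\\
\>\>3. \>In rounds, apply the growth rule to every unresolved entry whose\\
\>\>\>predecessors are resolved, and record the new state of its site.\\
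\>\>4. \>Count the growth events, discard the entries after $K$ is reached,\\
\>\>\>and update the array. If $K$ has not been reached, return to Step~1.\\
\>{\bf end}.
\end{tabbing}

The output equals that of the sequential procedure on the same attempts, so it
is exact. Steps~2 and~4 take $O(\log N)$ time by sorting~\cite{Co}, binary
search and prefix sums. A round of Step~3 takes constant time, and we test for
completion every $\lceil\log N\rceil$ rounds. The number of rounds needed is at
most the length of the longest chain in the list.
Inequality~(\ref{eq:chain}) holds with $s=\lceil\log N\rceil$ for every
$J\ge6(\Delta+1)s$, so this length has mean $O(\log N)$. Each list thus takes
expected time $O(\log N)$, whatever happened before it.

It remains to see that the expected number of attempts is $O(N\log N)$, so that
the expected number of lists is $O(1)$. For ballistic deposition the number is
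$K$. For Eden growth, expansion bounds its mean by $\sum_{j<K}N/(\beta j)$. For
RSOS growth, attempts arrive at total rate $N$ in continuous time, so the mean
is $N$ times the expected time of step $K$. That time is at most
$\max_vt(v,K/N)$, which has mean $O(\log N)$ by~(\ref{eq:rsos}). This proves
Theorem~\ref{th-upper}.

\section{Discussion}
\label{se-discussion}

The $O(\log^2N)$ running times of~\cite{MG} for general graphs can be improved
by at most one logarithmic factor on the CREW P-RAM. This is so even if the
graph is fixed, only the final pattern is wanted, and a very poor approximation
is accepted. On expanders, in the ranges of Theorem~\ref{th-upper}, that factor
can indeed be saved.

With polynomially many ordinary processors, our results leave a gap between
$\log N$ and $\log^2N$ on general graphs. A better lower bound would have to
limit local computation or tables. Otherwise one processor could gather
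polynomially many random numbers in $O(\log N)$ steps and look up the pattern.
Exclusive writing is also essential to our proofs, because concurrent writes
compute an {\sc or} in constant time and Lemma~\ref{le-tree} then fails.

Theorem~\ref{th-cubic} shows that hardness does not require exponential volume
growth. It does not extend to the full lattice, where a single source can serve
all the sites of a ball and we have no substitute for~(\ref{eq:mix}). We also
leave open whether invasion percolation is hard on some family of graphs of
bounded degree.

\end{document}
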